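\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\ind}{ind}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Primal-dual optimization-by-continuation without summability:\\ convergence and sharp rates of approach to the Pareto frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuation algorithm of Loris and Rebegoldi minimizes a weighted sum of three convex terms by a primal-dual iteration in which the weights change at every step. It is known to converge when the deviations of the weights from their limits are absolutely summable. We obtain the same conclusion, for the same problems, under a strictly weaker condition. Under standard boundedness and qualification assumptions, we show that the iterates approach the set of minimizers however slowly the weights converge. We then answer a question of Loris and Rebegoldi on the intermediate iterates. If a range of weights is traversed in $N$ steps from a warm start, every iterate lies within $O(N^{-1/2})$ of the Pareto frontier for uniformly or logarithmically spaced weights, and within $O(N^{-1/3})$ for arbitrary increments of size $O(1/N)$. Strong convexity is not needed. Examples in two variables show that both exponents are optimal in the worst case.
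\end{abstract}

\noindent\emph{Keywords:} primal-dual algorithm, continuation, Pareto frontier, regularization path, convergence rate.

\section{Introduction}\label{sec:intro}

This paper concerns the family of problems
\begin{equation}\label{eq:problem}
\min_{u\in\R^d}F_p(u),\qquad F_p(u)=f(u)+\lambda g(u)+\mu h(Au),\qquad p=(\lambda,\mu)\in\R_{>0}^2,
\end{equation}
in which
\begin{itemize}
\item $f:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient;
\item $g$ and $h$ are proper closed convex functions on $\R^d$ and $\R^{d'}$, and $A$ is a $d'\times d$ matrix;
\item $F_p$ is proper and the sum rule $\partial(\lambda g+\mu h\circ A)=\lambda\partial g+\mu A^T\partial h\circ A$ holds.
\end{itemize}
The set of minimizers of $F_p$ is denoted by $U(p)$.

In inverse problems $f$ measures the misfit to the data and the other two terms are penalties. Suitable weights are often chosen by inspecting the Pareto frontier of the three terms, which calls for minimizers at many values of $p$. To obtain them in one run, Loris and Rebegoldi \cite{LR} insert a schedule $p_n=(\lambda_n,\mu_n)\in\R^2_{>0}$ into the method of Condat and V\~u \cite{Condat,Vu}:
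\begin{equation}\label{eq:alg}
\left\{
\begin{array}{l}
u_{n+1}=\prox_{\alpha\lambda_ng}\big(u_n-\alpha\nabla f(u_n)-\alpha\mu_nA^Tv_n\big),\\[1mm]
v_{n+1}=\prox_{(\beta/\mu_n)h^*}\big(v_n+(\beta/\mu_n)A(2u_{n+1}-u_n)\big).
\end{array}\right.
\end{equation}
We keep their condition on the step lengths throughout: $\alpha,\beta>0$ and
\begin{equation}\label{eq:step}
\beta\|A\|^2+\varsigma\le 1/\alpha-L/2\qquad\text{for some }\varsigma>0.
\end{equation}
Their main result \cite[Theorem 3.5]{LR} is that $u_n$ converges to a point of $U(p)$ provided that $U(p)\ne\emptyset$ and
\begin{equation}\label{eq:l1}
\sum_n\|p_n-p\|<\infty .
\end{equation}
The case $A=0$ was treated under the same condition in \cite{Fest}, following the fixed-point continuation method of \cite{Hale}.

Condition \eqref{eq:l1} rules out slow schedules, even $p_n-p\sim1/n$, although slow variation is the idea behind the method. The theorem also gives no information about the intermediate iterates. In the conclusions of \cite{LR} it is asked whether the iterates approach the Pareto frontier when a fixed range of parameters is traversed in $N\to\infty$ steps, and how large the distance is.

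We strengthen the theorem of \cite{LR} in three ways.
\begin{enumerate}
\item With no further assumption on the problem, the iterates still converge if $p_n-p$ is a summable sequence plus the increments of a square summable one. For a least squares misfit one may also add any square summable rescaling of $p$ (Theorem~\ref{thm:sequence}).
\item If $U(p)$ is non-empty and bounded and the usual qualification condition holds, then $p_n\to p$ implies $\dist(u_n,U(p))\to0$, with no condition on the speed. Here we need $h$ to be Lipschitz, or $\dom g$ to be bounded, or $(\mu_n)$ to have bounded variation (Theorem~\ref{thm:set}). Convergence to a single point can fail for every non-summable schedule with $\lambda_n\ge\lambda$ (Theorem~\ref{thm:noconv}).
\item The question of \cite{LR} has a positive answer. For finite $h$ and bounded sets of minimizers, all iterates of a warm-started run are within $O(N^{-1/2})$ of the frontier on smooth grids of parameters, and within $O(N^{-1/3})$ on arbitrary grids of mesh $O(1/N)$ (Theorem~\ref{thm:pareto}). Both orders are attained (Theorem~\ref{thm:lower}).
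\end{enumerate}

The last two results come from one dimension-free estimate, Theorem~\ref{thm:rate}. It bounds the fixed-point residual of each iterate by the first and second differences of the schedule, and involves no limit parameter. Its proof uses the variable metric of \cite{LR}, but compares consecutive steps with each other instead of comparing an iterate with a solution. The error caused by a change of parameters is then, to leading order, a combination of increments of $f$ and $g$, and can be summed by parts. We combine this with the classical device of adding a small cross term to the energy of a damped system (see e.g.\ \cite{HZ}). Other path-following schemes, such as those of \cite{MY,NT}, control the accuracy to which each subproblem is solved, whereas \eqref{eq:alg} makes just one step per parameter value.

Section~\ref{sec:frontier} relates the Pareto frontier to approximate minimizers. The convergence theorems are proved in Section~\ref{sec:conv} and the distance to the frontier is estimated in Section~\ref{sec:dist}. Section~\ref{sec:inexact} compares the results with those known for inexact and time-varying iterations, and Section~\ref{sec:examples} gives the examples.

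As for notation, $\|\cdot\|$ is the Euclidean or the spectral norm, $\|x\|_M^2=\langle x,Mx\rangle$, $h^*$ is the convex conjugate of $h$, $\ind_S$ is the indicator function of $S$, and $\prox_g(x)$ is the minimizer of $g+\frac12\|\cdot-x\|^2$. The qualification condition mentioned above is
\begin{equation}\label{eq:cq}
0\in\ri(\dom h-A\dom g).
\end{equation}
It holds whenever $h$ is finite, and it implies the sum rule \cite[Theorems 23.8 and 23.9]{Rock}.

\section{Approximate minimizers and the Pareto frontier}\label{sec:frontier}

Following \cite{LR}, which builds on \cite{BF}, we define the Pareto frontier $\mathcal F\subset\R^3$ as the graph of the value function
\[
\varphi(\tau)=\inf\{f(u):\ g(u)\le\tau_1,\ h(Au)\le\tau_2\},
\]
taken over those $\tau\in\R^2$ at which it is finite. A point $u\in\dom F_p$ is represented in $\R^3$ by $Y(u)=(g(u),h(Au),f(u))$. We need an upper and a lower bound on its distance to $\mathcal F$.

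\begin{lemma}\label{lem:frontier}
Let $u\in\dom F_p$.
\begin{enumerate}
\item If $U(p)\neq\emptyset$, then $\dist(Y(u),\mathcal F)\le F_p(u)-\min F_p$.
\item If $Y(u')\le Y(u)-(\epsilon,\epsilon,\epsilon)$ componentwise for some $u'$ and $\epsilon>0$, then $\dist(Y(u),\mathcal F)\ge\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Put $\tau=(g(u),h(Au))$. Every $u'$ that is feasible for $\varphi(\tau)$ satisfies $f(u')\ge\min F_p-\langle p,\tau\rangle$, and $u$ is feasible. Hence $0\le f(u)-\varphi(\tau)\le F_p(u)-\min F_p$.

2) If $(\tau,\sigma)$ is at distance less than $\epsilon$ from $Y(u)$, then $u'$ is feasible for $\varphi(\tau)$ and $\varphi(\tau)\le f(u')<\sigma$. So $(\tau,\sigma)\notin\mathcal F$.
\end{proof}

\section{Convergence of the continuation algorithm}\label{sec:conv}

Write $x_n=(u_n,v_n)$ and abbreviate \eqref{eq:alg} as $x_{n+1}=T(p_n,x_n)$. The map $T$ is continuous. We set
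\[
\Delta_n=(\Delta_n^u,\Delta_n^v)=x_{n+1}-x_n,\qquad r_n=\|\Delta_n\|,
\]
so that $r_n$ is the fixed-point residual of $x_n$ for the current parameter $p_n$. It is convenient to divide the cost function by $\mu$ and to introduce
\[
q(p)=(a,b)=\Big(\frac1\mu,\frac\lambda\mu\Big),\qquad
M(p)=\begin{pmatrix}a\alpha^{-1}\id&-A^T\\-A&(a\beta)^{-1}\id\end{pmatrix}.
\]
We write $q_n=(a_n,b_n)=q(p_n)$, $M_n=M(p_n)$ and $\|\cdot\|_n=\|\cdot\|_{M_n}$. The optimality conditions of the two proximal steps provide $\xi_{n+1}\in\partial g(u_{n+1})$ and $\zeta_{n+1}\in\partial h^*(v_{n+1})$ with
\begin{equation}\label{eq:incl}
-M_n\Delta_n=\big(a_n\nabla f(u_n)+b_n\xi_{n+1}+A^Tv_{n+1},\ \ \zeta_{n+1}-Au_{n+1}\big).
\end{equation}
In particular $(\hat u,\hat v)$ is a fixed point of $T(p,\cdot)$ if and only if
\begin{equation}\label{eq:fixed}
a\nabla f(\hat u)+b\hat\xi+A^T\hat v=0\ \text{ for some }\hat\xi\in\partial g(\hat u),\qquad A\hat u\in\partial h^*(\hat v).
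\end{equation}
By the sum rule, the first components of the fixed points are exactly the elements of $U(p)$.

All parameters below lie in a compact rectangle $Q\subset\R^2_{>0}$; for a sequence converging in $\R^2_{>0}$ this is automatic. The letters $c,C$ denote positive constants that may change from line to line. In the first three lemmas they depend only on $\alpha,\beta,L,\varsigma$ and $Q$. The first two lemmas are variants of estimates in \cite{LR}.

\begin{lemma}\label{lem:metric}
Let $L'=L+\varsigma$. For $p,p'\in Q$ and $x=(u,v)$,
\begin{equation}\label{eq:metric}
c\|x\|^2+\tfrac12aL'\|u\|^2\le\|x\|^2_{M(p)}\le C\|x\|^2,\qquad \|M(p)-M(p')\|\le C|\mu-\mu'|.
\end{equation}
For $u,u',z\in\R^d$ and $D=\langle\nabla f(u)-\nabla f(u'),u-u'\rangle\ge0$,
\begin{equation}\label{eq:coco}
\langle\nabla f(u)-\nabla f(u'),u-u'+z\rangle\ge(\varsigma/L')D-\tfrac14L'\|z\|^2 .
\end{equation}
\end{lemma}
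\begin{proof}
Let $\epsilon=\beta\|A\|^2+\varsigma/4\le1/\alpha$. From $2\langle Au,v\rangle\le a\epsilon\|u\|^2+\|A\|^2\|v\|^2/(a\epsilon)$ and \eqref{eq:step} we get
\[
\|x\|_{M(p)}^2-\tfrac12aL'\|u\|^2\ge\frac{a\varsigma}4\|u\|^2+\frac{\alpha\varsigma}{4a\beta}\|v\|^2 .
\]
The other bounds in \eqref{eq:metric} are clear, as $\|A\|^2\le1/(\alpha\beta)$. By the Baillon--Haddad theorem \cite{BC}, $\|\nabla f(u)-\nabla f(u')\|^2\le LD$. So the left side of \eqref{eq:coco} is at least $D-\sqrt{LD}\,\|z\|\ge D-LD/L'-L'\|z\|^2/4$.
\end{proof}

\begin{lemma}\label{lem:fejer}
Let $\bar x=(\bar u,\bar v)$, $\bar\xi\in\partial g(\bar u)$ and $\bar\zeta\in\partial h^*(\bar v)$. Put
\[
\bar w_n=\big(a_n\nabla f(\bar u)+b_n\bar\xi+A^T\bar v,\ \bar\zeta-A\bar u\big),\qquad
D_n=\langle\nabla f(u_n)-\nabla f(\bar u),u_n-\bar u\rangle .
\]
Then
\begin{equation}\label{eq:fejer}
\|x_{n+1}-\bar x\|_n^2+c\,(r_n^2+D_n)\le\|x_n-\bar x\|_n^2-2\langle\bar w_n,x_{n+1}-\bar x\rangle .
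\end{equation}
\end{lemma}
\begin{proof}
Subtract $\bar w_n$ from \eqref{eq:incl} and take the inner product with $x_{n+1}-\bar x$. On the right the terms containing $A$ cancel. Monotonicity of $\partial g$ and $\partial h^*$, and \eqref{eq:coco} with $z=\Delta_n^u$, give
\[
-\langle M_n\Delta_n+\bar w_n,x_{n+1}-\bar x\rangle\ge a_n(\varsigma/L')D_n-\tfrac14a_nL'\|\Delta_n^u\|^2 .
\]
Now use $2\langle M_n\Delta_n,x_{n+1}-\bar x\rangle=\|x_{n+1}-\bar x\|_n^2-\|x_n-\bar x\|_n^2+\|\Delta_n\|_n^2$ and \eqref{eq:metric}.
\end{proof}

The next lemma compares two consecutive steps. The form of its last term is essential for the rate $N^{-1/2}$.

\begin{lemma}\label{lem:energy}
Let $E_n=\|\Delta_n\|_n^2$ and, for $n\ge1$, let $\Phi_n=(f(u_n),g(u_n))$ and $\dot q_n=q_n-q_{n-1}$. Then for $n\ge1$
\begin{equation}\label{eq:energy}
E_n+c\|\Delta_n-\Delta_{n-1}\|^2\le E_{n-1}+C\|p_n-p_{n-1}\|\,r_n^2-2\langle\dot q_n,\Phi_{n+1}-\Phi_n\rangle .
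\end{equation}
\end{lemma}
\begin{proof}
Subtract \eqref{eq:incl} at $n-1$ from \eqref{eq:incl} at $n$ and take the inner product with $\Delta_n$. The terms containing $A$ cancel again, and $\langle\zeta_{n+1}-\zeta_n,\Delta^v_n\rangle\ge0$. Thus $I=\langle M_{n-1}\Delta_{n-1}-M_n\Delta_n,\Delta_n\rangle$ satisfies
\[
I\ge a_{n-1}\langle\nabla f(u_n)-\nabla f(u_{n-1}),\Delta_n^u\rangle+(a_n-a_{n-1})\langle\nabla f(u_n),\Delta_n^u\rangle+\langle b_n\xi_{n+1}-b_{n-1}\xi_n,\Delta_n^u\rangle .
\]
To the first term we apply \eqref{eq:coco} with $z=\Delta^u_n-\Delta^u_{n-1}$. In the second, $\langle\nabla f(u_n),\Delta_n^u\rangle$ differs from $f(u_{n+1})-f(u_n)$ by at most $Lr_n^2/2$. For the third we use $b_n,b_{n-1}>0$ and
\[
\langle\xi_{n+1},\Delta_n^u\rangle\ge g(u_{n+1})-g(u_n)\ge\langle\xi_n,\Delta_n^u\rangle .
\]
This yields
\[
I\ge-\tfrac14a_{n-1}L'\|\Delta_n^u-\Delta_{n-1}^u\|^2-\tfrac12L|a_n-a_{n-1}|r_n^2+\langle\dot q_n,\Phi_{n+1}-\Phi_n\rangle .
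\]
On the other hand,
\[
2I=E_{n-1}-E_n-\|\Delta_n-\Delta_{n-1}\|_{n-1}^2+\langle(M_{n-1}-M_n)\Delta_n,\Delta_n\rangle ,
\]
and \eqref{eq:energy} follows from \eqref{eq:metric}.
\end{proof}

The last lemma keeps the iterates bounded. It allows the set of dual solutions to be unbounded.

\begin{lemma}\label{lem:bounded}
Assume \eqref{eq:cq}. Let $P\subset\R^2_{>0}$ be compact, with $U(p)$ non-empty and bounded for each $p\in P$. Then $\bigcup_{p\in P}U(p)$ is bounded. Moreover, there are a compact neighborhood $P'\subset\R^2_{>0}$ of $P$ and constants $c,C$, independent of the schedule and of $x_0$, such that
\begin{equation}\label{eq:drift}
\|x_{n+1}\|_n^2\le\|x_n\|_n^2-c\,(\|x_{n+1}\|-\|x_1\|)+C\qquad\text{if }p_n\in P',
\end{equation}
and, if $p_m,\dots,p_n\in P'$,
\begin{equation}\label{eq:bv}
\|x_{n+1}\|\le C(1+\|x_1\|+\|x_m\|)\exp\Big(C\sum_{j=m+1}^n|\mu_j-\mu_{j-1}|\Big).
\end{equation}
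\end{lemma}
\begin{proof}
Let $V$ be the linear span of $\dom h-A\dom g$, let $X=\R^d\times V$, and let $\Pi$ be the orthogonal projection onto $X$. Fix $p\in P$. For $w=(w^u,w^v)\in X$ consider the function
\[
u\mapsto af(u)+bg(u)+h(Au+w^v)-\langle w^u,u\rangle .
\]
For small $w$, condition \eqref{eq:cq} holds with $h(\cdot+w^v)$ in place of $h$. The function is then proper and closed, and its recession function is that of $aF_p$ minus $\langle w^u,\cdot\rangle$ \cite[Theorems 9.3 and 9.5]{Rock}. A proper closed convex function has a non-empty bounded set of minimizers if and only if its recession function is positive on the unit sphere \cite[Theorem 27.1(d)]{Rock}, and by lower semicontinuity it then has a positive minimum there. Hence our function has a minimizer $\bar u$ for all small $w\in X$. The sum rule gives $\bar\xi\in\partial g(\bar u)$ and $\bar v$ with
\[
a\nabla f(\bar u)+b\bar\xi+A^T\bar v=w^u,\qquad\bar\zeta:=A\bar u+w^v\in\partial h^*(\bar v).
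\]
In Lemma~\ref{lem:fejer} we then have $\bar w_n\in X$ and $\|\bar w_n-w\|\le C_w\|p_n-p\|$. Expand the squares in \eqref{eq:fejer} and absorb $2\langle M_n\Delta_n,\bar x\rangle$ into $cr_n^2$ by Young's inequality. For $p_n$ in a compact rectangle around $p$ this gives
\[
\|x_{n+1}\|_n^2\le\|x_n\|_n^2-2\langle w,\Pi x_{n+1}\rangle+C_w\|p_n-p\|\,\|\Pi x_{n+1}\|+C_w .
\]
Let $w$ run through the finitely many vectors $\pm\epsilon e_i$, where $(e_i)$ is an orthonormal basis of $X$ and $\epsilon>0$ is small. One of them satisfies $\langle w,\Pi x_{n+1}\rangle\ge\epsilon\|\Pi x_{n+1}\|/\sqrt{\dim X}$. Therefore
\begin{equation}\label{eq:driftPi}
\|x_{n+1}\|_n^2\le\|x_n\|_n^2-c\|\Pi x_{n+1}\|+C
\end{equation}
whenever $p_n$ is close enough to $p$. A finite covering of $P$ gives \eqref{eq:driftPi} on a compact neighborhood $P'$, with common constants. Applied to a fixed point, it shows that $\|\hat u\|\le C/c$ for all $\hat u\in U(p)$, $p\in P$.

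For $n\ge1$ we have $u_n,u_{n+1}\in\dom g$ and $\zeta_{n+1}\in\dom h$, so the second component of \eqref{eq:incl} gives
\[
\Delta_n^v=a_n\beta\big(2(Au_{n+1}-\zeta_{n+1})-(Au_n-\zeta_{n+1})\big)\in V .
\]
Thus $x_n-\Pi x_n$ is constant for $n\ge1$, and $\|\Pi x_{n+1}\|\ge\|x_{n+1}\|-\|x_1\|$ for $n\geq0$. This proves \eqref{eq:drift}.

By \eqref{eq:drift}, either $\|x_{j+1}\|_j\le\|x_j\|_j$ or $\|x_{j+1}\|\le\|x_1\|+C/c$. By \eqref{eq:metric}, $\|x_j\|_j\le(1+C|\mu_j-\mu_{j-1}|)\|x_j\|_{j-1}$. Induction on $j$ gives \eqref{eq:bv}.
\end{proof}

We first extend \cite[Theorem 3.5]{LR} without changing its conclusion or its assumptions on the problem. That theorem is the case $t_n=0$, $\rho_n=0$ of the following one.

\begin{theorem}\label{thm:sequence}
Let $U(p)\ne\emptyset$ and suppose that
\[
p_n-p=\sigma_n+(t_n-t_{n+1})+\rho_np,\qquad\sum_n\big(\|\sigma_n\|+\|t_n\|^2+\rho_n^2\big)<\infty,
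\]
with $\sigma_n,t_n\in\R^2$ and $\rho_n\in\R$. Suppose that either all $\rho_n$ vanish, or $f(u)=\ell(Ku)$ with $K$ linear and $\ell$ differentiable and strongly convex. Then, for every $x_0$, the sequence $(x_n)$ converges to a fixed point of $T(p,\cdot)$. In particular $(u_n)$ converges to a minimizer of $F_p$.
\end{theorem}
\begin{proof}
Take $\hat x=(\hat u,\hat v)$ and $\hat\xi$ as in \eqref{eq:fixed}, and apply Lemma~\ref{lem:fejer} with $\bar x=\hat x$, $\bar\xi=\hat\xi$, $\bar\zeta=A\hat u$. Then $\bar w_n=((a_n-a)\nabla f(\hat u)+(b_n-b)\hat\xi,0)$. The numbers $\epsilon_n=\|p_n-p\|$ are square summable. We have $q_n-q(p)=q'(p)(p_n-p)+O(\epsilon_n^2)$ and $q'(p)p=(-a,0)$. Hence
\[
\bar w_n=\sigma_n'+(t_n'-t_{n+1}')-a\rho_n(\nabla f(\hat u),0),\qquad\sum_n\big(\|\sigma'_n\|+\|t_n'\|^2\big)<\infty .
\]
If $f=\ell\circ K$, strong convexity of $\ell$ gives
\[
|\langle\nabla f(\hat u),u_n-\hat u\rangle|\le\|\nabla\ell(K\hat u)\|\,\|K(u_n-\hat u)\|\le C\sqrt{D_n}.
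\]
Put $y_n=x_n-\hat x$, $M=M(p)$ and $H_n=1+\|y_n\|_M^2-2\langle t_n',y_n\rangle$. Note that
\[
\langle t_n'-t_{n+1}',y_{n+1}\rangle=\langle t'_n,y_n\rangle-\langle t'_{n+1},y_{n+1}\rangle+\langle t_n',\Delta_n\rangle .
\]
Replacing $M_n$ by $M$ in $\|y_{n+1}\|_n^2-\|y_n\|_n^2$ changes it by $\langle(M-M_n)\Delta_n,2y_n+\Delta_n\rangle$. So \eqref{eq:fejer} implies
\[
H_{n+1}-H_n+c(r_n^2+D_n)\le C\Big[(\epsilon_nr_n+\|\sigma_n'\|)(\|y_n\|+r_n)+\|t'_n\|r_n+|\rho_n|(\sqrt{D_n}+r_n)\Big].
\]
For large $n$, Young's inequality bounds the right side by $\frac c2(r_n^2+D_n)+C\chi_n(1+\|y_n\|^2)$, where $\chi_n=\epsilon_n^2+\|\sigma_n'\|+\|t_n'\|^2+\rho_n^2$ is summable. Since $t_n'\to0$, we also have $1+\|y_n\|^2\le CH_n$ for large $n$. Thus, eventually,
\[
H_{n+1}+\tfrac c2r_n^2\le(1+C\chi_n)H_n .
\]
It follows that $H_n$ converges, $(x_n)$ is bounded and $r_n\to0$. Consequently $\|x_n-\hat x\|_M$ converges, for every fixed point $\hat x$. By continuity of $T$, a cluster point of $(x_n)$ is a fixed point of $T(p,\cdot)$. Choosing it as $\hat x$ finishes the proof.
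\end{proof}

We turn to the main estimate. For $\delta,\gamma\ge0$ let
\[
\Psi(\delta,\gamma)=\min\big\{\delta^{1/3},\ \delta^{1/2}+\gamma^{1/4}\big\}.
\]

\begin{theorem}\label{thm:rate}
Let $p_0,\dots,p_n\in Q$ satisfy
\[
\|p_j-p_{j-1}\|\le\delta\quad(1\le j\le n),\qquad\|p_j-2p_{j-1}+p_{j-2}\|\le\gamma\quad(2\le j\le n).
\]
Let $R$ be a bound for $\|\nabla f(0)\|$ and for $\|x_0\|,\dots,\|x_{n+1}\|$. Then
\begin{equation}\label{eq:rate}
r_n\le C\Big(\min\big\{r_0,(n+1)^{-1/2}\big\}+\Psi(\delta,\gamma)\Big),
\end{equation}
where $C$ depends only on $\alpha,\beta,L,\varsigma,Q$ and $R$.
\end{theorem}
\begin{proof}
We may assume $n\ge1$, and we write $\Psi=\Psi(\delta,\gamma)$. We have $r_j\le2R$ and $cr_j^2\le E_j\le Cr_j^2$. The gradients $\nabla f(u_j)$ are bounded by $C$, and by \eqref{eq:incl} so are $\xi_1,\dots,\xi_{n+1}$. The subgradient inequalities at $u_i$ and $u_j$ therefore give
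\begin{equation}\label{eq:Phi}
\|\Phi_i-\Phi_j\|\le C\|u_i-u_j\|\qquad(1\le i,j\le n+1).
\end{equation}
Set $\dot q_0=\dot q_1$. Since $q$ is smooth on $Q$, Taylor's formula gives $\|\dot q_j\|\le C\delta$ and $\|\dot q_j-\dot q_{j-1}\|\le C(\gamma+\delta^2)$.

\emph{Step 1: a cross term.} Let $S_j=\langle x_{j+1},\Delta_j\rangle$. Then $|S_j|\le2R^2$ and $S_j-S_{j-1}=r_j^2+\langle x_j,\Delta_j-\Delta_{j-1}\rangle$. For $\theta>0$, with $c$ as in \eqref{eq:energy}, it follows that
\[
\theta r_j^2\le\theta(S_j-S_{j-1})+c\|\Delta_j-\Delta_{j-1}\|^2+R^2\theta^2/(4c).
\]
Adding \eqref{eq:energy} we obtain, for $1\le j\le n$ and a fixed constant $C_1$,
\begin{equation}\label{eq:cross}
(E_j-\theta S_j)+\theta r_j^2\le(E_{j-1}-\theta S_{j-1})+C\theta^2+C_1\delta r_j^2-2\langle\dot q_j,\Phi_{j+1}-\Phi_j\rangle .
\end{equation}

\emph{Step 2: the effect of the schedule.} Let $C_2=\max\{1,2C_1\}$, and let $0<\theta\le1$ with $\theta\ge C_2\Psi^2$. We claim that there are numbers $W_0,\dots,W_n$ with
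\begin{equation}\label{eq:W}
|W_j-E_j|\le C\theta,\qquad W_j+\tfrac12\theta r_j^2\le W_{j-1}+C\theta^2 .
\end{equation}
If $\Psi=\delta^{1/3}$, then $\delta^2\le\theta^3$. By \eqref{eq:Phi}, the last two terms of \eqref{eq:cross} add up to at most
\[
C\delta r_j\le\tfrac12\theta r_j^2+C\delta^2/\theta\le\tfrac12\theta r_j^2+C\theta^2,
\]
so $W_j=E_j-\theta S_j$ satisfies \eqref{eq:W}. If $\Psi=\delta^{1/2}+\gamma^{1/4}$, then $C_1\delta\le\theta/2$ and $\gamma+\delta^2\le\theta^2$. In this case we sum by parts, by taking
\[
W_j=E_j-\theta S_j+2\langle\dot q_j,\Phi_{j+1}-\Phi_1\rangle .
\]
Then $|W_j-E_j|\le C(\theta+\delta)\le C\theta$, and \eqref{eq:cross} implies
\[
W_j+\tfrac12\theta r_j^2\le W_{j-1}+C\theta^2+2\langle\dot q_j-\dot q_{j-1},\Phi_j-\Phi_1\rangle .
\]
The last term is at most $C(\gamma+\delta^2)\le C\theta^2$, which proves the claim.

\emph{Step 3: contraction up to an error.} Fix a constant $\kappa>0$ with $r_j^2/2\ge\kappa E_j$. By \eqref{eq:W}, $(1+\kappa\theta)W_j\le W_{j-1}+C\theta^2$. Iterating and returning to $E_j$, we get
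\begin{equation}\label{eq:contract}
E_j\le(1+\kappa\theta)^{-(j-i)}E_i+C\theta\qquad(0\le i\le j\le n).
\end{equation}
Since $E_j\le C$, this also holds for $\theta>1$. It is thus valid for every positive $\theta\ge C_2\Psi^2$.

\emph{Step 4: choice of $\theta$.} Taking $i=0$ and letting $\theta$ decrease to $C_2\Psi^2$ gives $E_n\le E_0+C\Psi^2$. Next, for $j\ge1$ take $i=\lfloor j/2\rfloor$ and $\theta=C_2\Psi^2+12/(\kappa(j+1))$. As $j-i\ge(j+1)/4$, Bernoulli's inequality gives $(1+\kappa\theta)^{j-i}\ge4$. Hence
\[
E_j\le\tfrac14E_{\lfloor j/2\rfloor}+C_3B_j,\qquad B_j=\Psi^2+\frac1{j+1},
\]
where we may assume $E_0\le C_3$. Because $B_{\lfloor j/2\rfloor}\le2B_j$, induction yields $E_j\le2C_3B_j$. The two bounds on $E_n$ together give \eqref{eq:rate}.
\end{proof}

We can now remove every condition on the speed at which the parameters converge.

\begin{theorem}\label{thm:set}
Assume \eqref{eq:cq}, let $U(p)$ be non-empty and bounded, and let $p_n\to p$. Suppose that at least one of the following holds:
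\[
\text{\rm(i) }\sum_n|\mu_{n+1}-\mu_n|<\infty;\qquad\text{\rm(ii) $h$ is Lipschitz on $\R^{d'}$};\qquad\text{\rm(iii) $\dom g$ is bounded}.
\]
Then, for every $x_0$, the sequence $(x_n)$ is bounded, its cluster points are fixed points of $T(p,\cdot)$, and $\dist(u_n,U(p))\to0$. In particular $(u_n)$ converges if the minimizer is unique. Furthermore
\begin{equation}\label{eq:setrate}
r_n=O\big(n^{-1/2}+\Psi(\delta_n,\gamma_n)\big),
\end{equation}
where $\delta_n$ and $\gamma_n$ are the largest norms of the first and second differences of $p_{\lfloor n/2\rfloor},\dots,p_n$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:bounded} with $P=\{p\}$. For large $n$ we have $p_n\in P'$, so in case (i) boundedness follows from \eqref{eq:bv}.

In case (ii) the set $\dom h^*$ is bounded, and so is $(v_n)$. We then put $\tilde M_n=\mu_nM_n$, whose upper left block is independent of $n$. In case (iii) the sequence $(u_n)$ is bounded and we put $\tilde M_n=M_n/\mu_n$, whose lower right block is independent of $n$. In both cases
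\[
|\langle x_{n+1},(\tilde M_{n+1}-\tilde M_n)x_{n+1}\rangle|\le C|\mu_{n+1}-\mu_n|\,\|x_{n+1}\| .
\]
By \eqref{eq:drift}, the numbers $H_n=\|x_n\|^2_{\tilde M_n}$ satisfy, for large $n$,
\[
H_{n+1}\le H_n-\big(c-C|\mu_{n+1}-\mu_n|\big)\|x_{n+1}\|+C .
\]
As $\mu_{n+1}-\mu_n\to0$, eventually $H_{n+1}\le\max\{H_n,C\}$, and $(x_n)$ is bounded.

Theorem~\ref{thm:rate}, applied from the index $\lfloor n/2\rfloor$ onwards, now gives \eqref{eq:setrate}. Since $\delta_n\to0$, we have $r_n\to0$. By continuity of $T$ every cluster point is a fixed point of $T(p,\cdot)$, and boundedness gives $\dist(u_n,U(p))\to0$.
\end{proof}

We list some special cases.
\begin{itemize}
\item Theorem~\ref{thm:sequence} covers positive schedules $p_n=p+(-1)^n(n+1)^{-s}e$, $e\in\R^2$, for all $s>1/2$: take for $t_n$ the tail of the alternating series. Condition \eqref{eq:l1} requires $s>1$.
\item Let $f(u)=\frac12\|Ku-y\|^2$ and let $g$ be an indicator function, as in constrained total variation deblurring. The iterates do not depend on $\lambda_n$, so we may take $\lambda_n=\lambda\mu_n/\mu$. By Theorem~\ref{thm:sequence} they converge as soon as $\sum_n|\mu_n-\mu|^2<\infty$. For the same $f$, any $g$, and $A=0$, $h=0$, the condition $\sum_n|\lambda_n-\lambda|^2<\infty$ likewise replaces the summability assumed in \cite{Fest}.
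\item Condition (i) of Theorem~\ref{thm:set} holds for every monotone convergent $(\mu_n)$. For $p_n=p+(n+1)^{-s}e$ with any $s>0$, and even for $p_n=p+e/\log(n+2)$, we have $\delta_n=O(n^{-1})$ and $\gamma_n=O(n^{-2})$, hence $r_n=O(n^{-1/2})$.
\item With $f=0$ all the results apply to the continuation version of the Chambolle--Pock algorithm \cite{CP}.
\end{itemize}

\section{Distance of the iterates to the Pareto frontier}\label{sec:dist}

We now fix a compact set $P\subset\R^2_{>0}$ and a number $\Lambda>0$, and consider finite runs with $p_0,\dots,p_N\in P$ and
\begin{equation}\label{eq:run}
\|p_n-p_{n-1}\|\le\Lambda/N,\qquad\|x_0\|\le\Lambda,\qquad r_0\le\Lambda N^{-1/2}.
\end{equation}
The last condition expresses a warm start. It holds if $x_0$ is a fixed point of $T(p_0,\cdot)$. In the setting of the theorem below it also holds, for a suitable $\Lambda$, after $N$ preliminary iterations with the constant parameter $p_0$. This follows from \eqref{eq:bv} and Theorem~\ref{thm:rate} with $\delta=0$, and it is the initialization used in the first experiment of \cite{LR}.

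We call the grid \emph{smooth} if in addition $\|p_n-2p_{n-1}+p_{n-2}\|\le\Lambda/N^2$. Grids $p_n=p(n/N)$ on a $C^2$ curve are smooth for a suitable $\Lambda$; this includes uniform and logarithmic spacing. Put
\[
\varepsilon_N=N^{-1/2}\ \text{ for smooth grids},\qquad\varepsilon_N=N^{-1/3}\ \text{ otherwise}.
\]

\begin{theorem}\label{thm:pareto}
Let $h$ be finite, and let $U(p)$ be non-empty and bounded for each $p\in P$. There is a constant $C$, independent of $N$, such that every run satisfying \eqref{eq:run} has the following properties.
\begin{enumerate}
\item For all $0\le n\le N$,
\[
\dist(Y(u_{n+1}),\mathcal F)\le F_{p_n}(u_{n+1})-\min F_{p_n}\le C\varepsilon_N .
\]
\item Let $P=\{p^\circ+te:\ t_{\min}\le t\le t_{\max}\}$ and $p_n=p^\circ+t_ne$, with $t_0=t_{\max}$ and $t_N=t_{\min}$. On $\dom g$ write $F_{p^\circ+te}=J_0+tJ_1$, where $J_1=e_1g+e_2\,h\circ A$ and $e\neq0$. If $0<\eta\le1$, $t\in[t_{\min}+\eta,t_{\max}-\eta]$ and $\hat u\in U(p^\circ+te)$, then for some $0\le n\le N$
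\[
|J_0(u_{n+1})-J_0(\hat u)|+|J_1(u_{n+1})-J_1(\hat u)|\le C\varepsilon_N/\eta .
\]
\end{enumerate}
If $\dom g$ lies in the ball of radius $R$ about the origin, $h$ is $R$-Lipschitz and $\|\nabla f(0)\|\le R$, then the constant in point 1 depends only on $\alpha,\beta,L,\varsigma,P,\Lambda$ and $R$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:cq} holds because $h$ is finite. By continuity of $T$, the point $x_1$ is bounded uniformly over all runs. Since $\sum_n|\mu_n-\mu_{n-1}|\le\Lambda$, Lemma~\ref{lem:bounded} bounds $x_0,\dots,x_{N+1}$ and the sets $U(p)$, $p\in P$, uniformly. Theorem~\ref{thm:rate} then gives
\begin{equation}\label{eq:rN}
r_n\le C\varepsilon_N\qquad(0\le n\le N).
\end{equation}

1) Let $w=a_n\nabla f(u_{n+1})+b_n\xi_{n+1}+A^Tv_{n+1}$. By \eqref{eq:incl}, $\|w\|+\|\zeta_{n+1}-Au_{n+1}\|\le Cr_n$. Take $\hat u\in U(p_n)$. We add the subgradient inequalities for $a_nf$ and $b_ng$ at $u_{n+1}$ and for $h$ at $\zeta_{n+1}$, where $v_{n+1}\in\partial h(\zeta_{n+1})$:
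\[
a_nF_{p_n}(\hat u)\ge a_nf(u_{n+1})+b_ng(u_{n+1})+h(\zeta_{n+1})+\langle w,\hat u-u_{n+1}\rangle+\langle v_{n+1},Au_{n+1}-\zeta_{n+1}\rangle .
\]
A finite convex function is Lipschitz on bounded sets, so $h(\zeta_{n+1})\ge h(Au_{n+1})-Cr_n$. Therefore
\begin{equation}\label{eq:gap}
F_{p_n}(u_{n+1})-\min F_{p_n}\le Cr_n .
\end{equation}
Point 1 follows from \eqref{eq:rN} and Lemma~\ref{lem:frontier}. Under the final assumptions of the theorem, $\|u_{n+1}\|$, $\|v_{n+1}\|$ and $\|\hat u\|$ are at most $R$. Lemma~\ref{lem:bounded} is then not needed, and the constants have the stated dependence.

2) Let $k_n=J_1(u_{n+1})-J_1(\hat u)$. By point 1, \eqref{eq:Phi}, \eqref{eq:rN} and the Lipschitz property of $h$, there is $\epsilon\le C\varepsilon_N$ that bounds all the gaps in \eqref{eq:gap} and all the differences $|k_n-k_{n-1}|$. Optimality of $\hat u$ for $t$ and $\epsilon$-optimality of $u_{n+1}$ for $t_n$ give
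\begin{equation}\label{eq:sandwich}
-tk_n\le J_0(u_{n+1})-J_0(\hat u)\le\epsilon-t_nk_n .
\end{equation}
Hence $(t_n-t)k_n\le\epsilon$, and in particular $k_0\le\epsilon/\eta$ and $k_N\ge-\epsilon/\eta$. Let $n$ be the first index with $k_n\ge-\epsilon/\eta$. Either $n=0$, or $k_n\le k_{n-1}+\epsilon\le\epsilon$. In both cases $|k_n|\le\epsilon/\eta$, and \eqref{eq:sandwich} bounds the difference of the values of $J_0$.
\end{proof}

Point 1 says that every iterate is close to the frontier. Point 2 is the converse for one-parameter families: away from the ends of the parameter range, every point of the trade-off curve is close to an iterate. This includes the straight parts of the curve, across which the minimizer jumps. Both imaging models of \cite{LR} have bounded $\dom g$ and Lipschitz $h$, so the theorem applies to them. Without a warm start, the same proof gives point 1 with $\varepsilon_N+(n+1)^{-1/2}$ in place of $\varepsilon_N$.

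\section{Relation to inexact and time-varying iterations}\label{sec:inexact}

One can regard \eqref{eq:alg} as the iteration of the limit map $T(p,\cdot)$ with errors. As $T$ is locally Lipschitz in $p$, these are $O(\|p_n-p\|)$ along bounded orbits. Convergence theorems for inexact iterations typically ask for summable errors \cite{Condat,BCP,RC}, which leads back to \eqref{eq:l1} or to a stronger condition. Non-summable errors in the proximal point method are studied in \cite{Zas}, where small errors are shown to produce good approximate solutions. The qualitative part of Theorem~\ref{thm:set} is in that spirit. Here, however, the size of the errors can grow with $\|x_n\|$, so that boundedness has to be proved first.

For errors of size $O(n^{-s})$ with $1/2\le s<1$, and under a boundedness assumption, Bravo, Cominetti and Pavez-Sign\'e \cite[Corollary 3.5]{BCP} bound the residual of the limit map by $O(n^{1/2-s})$. Their result allows arbitrary errors in a Banach space. For the schedule $p_n=p+(n+1)^{-s}e$, Theorem~\ref{thm:set} gives the smaller bound
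\[
\|x_n-T(p,x_n)\|\le r_n+C\|p_n-p\|=O\big(n^{-\min\{s,1/2\}}\big),
\]
and gives it for all $s>0$. For constant parameters the rate $r_n=O(n^{-1/2})$ is classical; see \cite{DY}.

Running fixed-point iterations with time-varying averaged operators are analyzed in \cite{Sim,DSB}. In the absence of contractivity, \cite[Theorem 3.1]{Sim} bounds the \emph{mean} squared residual in terms of the drift of the \emph{fixed points}. Theorem~\ref{thm:rate} bounds each residual in terms of the schedule, and assumes nothing about the motion of the fixed points. Function value gaps for time-varying problems without strong convexity are also studied in \cite{KMT}, for an accelerated proximal gradient method. The exponent $1/3$ found here comes from the rotation between primal and dual variables, as the next section shows.

\section{Examples}\label{sec:examples}

\subsection{Optimality of the exponents}

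Slow rotations are the standard hard instances for averaged iterations \cite{DY}. We use one whose frequency resonates with the spacing of the grid. Let $k\ge10$ be an even integer, $\vartheta=\pi/k$ and $\omega=\sin\vartheta$, so that $2/k\le\omega\le\pi/k<1/3$. For $u=(y,z)\in\R^2$ define
\begin{equation}\label{eq:example}
\begin{aligned}
f(u)&=-y-z+4\omega y,&\qquad g(u)&=y+z+2\omega|z|+\ind_{[-2,2]^2}(u),\\
Au&=\omega y,& h(t)&=\max\{t,-9t\}.
\end{aligned}
\end{equation}
Take $\alpha=\beta=1$, $\mu_n=1$, $u_0=0$, $v_0=-4$, $\lambda_0=1$ and $\lambda_n=\lambda_{n-1}-s_n$, with one of the two grids
\[
\text{(a)}\quad N=k^2,\quad s_n=\frac1{2N};\qquad\qquad\text{(b)}\quad N=k^3,\quad s_n=\frac{2-\sin n\vartheta}{4N}.
\]
Both grids decrease strictly from $\lambda_0=1$ to $\lambda_N=1/2$, and $x_0$ is a fixed point of $T(p_0,\cdot)$. The final assumptions of Theorem~\ref{thm:pareto} hold with $\alpha,\beta,L,\varsigma,P,\Lambda,R$ independent of $k$.

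\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for problem \eqref{eq:example},
\[
\max_{1\le n\le N}\dist(Y(u_n),\mathcal F)\ge
\begin{cases}cN^{-1/2}&\text{on the uniform grid \rm(a)},\\ cN^{-1/3}&\text{on the grid \rm(b)}.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $m=k$ in case (a) and $m=2k^2$ in case (b). For $n\le m$ we have $\epsilon_n:=1-\lambda_n\le1/k\le\omega$. The second coordinate of $u_n$ stays at $0$, because its update is the soft thresholding of $\epsilon_n$ at the level $2\omega\lambda_n\ge\omega$. We have $h^*=\ind_{[-9,1]}$. Put $w_n=v_n+4$. As long as the constraints are inactive, \eqref{eq:alg} reads
\[
y_{n+1}=y_n+\epsilon_n-\omega w_n,\qquad w_{n+1}=w_n+\omega(2y_{n+1}-y_n),\qquad y_0=w_0=0 .
\]
With $\rho=\cos\vartheta$, this linear system gives $y_1=0$ and $y_{n+1}=\rho^2(2y_n-y_{n-1})+s_n$. The characteristic roots are $\rho e^{\pm i\vartheta}$, so
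\[
y_n=\sum_{j=0}^{n-1}s_{n-j}G_j,\qquad G_j=\frac{\rho^{j-1}\sin j\vartheta}{\omega}.
\]
For $j\ge0$ we have $|G_j|\le1/\omega$ and $|G_{j+1}-G_j|=\rho^{j-1}|\cos(j+1)\vartheta|\le1$. Hence, for $n\le m$,
\[
|y_n|\le\epsilon_n/\omega\le1,\qquad|y_{n+1}-y_n|\le\epsilon_n,\qquad|w_n|\le2\epsilon_n/\omega\le2 .
\]
The constraints are therefore inactive up to the index $m$, and the linear system does describe the algorithm.

For $j\le2k^2$ we have $\rho^j\ge(1-\omega^2)^{k^2}\ge c_0:=e^{-2\pi^2}$. In case (a), $\sin j\vartheta\ge\sin^2j\vartheta$ for $0\le j\le k$, so
\[
y_m\ge\frac{c_0}{2k^2\omega}\sum_{j=0}^{k-1}\sin^2j\vartheta=\frac{c_0}{4k\omega}.
\]
In case (b), $m$ is a multiple of $2k$, so
\[
y_m=\frac1{4k^3\omega}\sum_{j=0}^{m-1}\rho^{j-1}\big(2\sin j\vartheta+\sin^2j\vartheta\big)\ge\frac{c_0k^2}{4k^3\omega}=\frac{c_0}{4k\omega}.
\]
Here the terms $\rho^{j-1}\sin j\vartheta$ have a non-negative sum, as is seen by pairing $j$ with $j+k$ in each period.

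In both cases $u_m=(y,0)$ with $0<y\le1$ and $\omega y\ge c_0/(4k)$. For $u'=(0,(1-3\omega)y)$ we have
\[
Y(u_m)=(y,\ \omega y,\ -y+4\omega y),\qquad Y(u')=\big((1-\omega-6\omega^2)y,\ 0,\ -y+3\omega y\big).
\]
By Lemma~\ref{lem:frontier}, $\dist(Y(u_m),\mathcal F)\ge\omega y\ge c_0/(4k)$. Finally, $k=N^{1/2}$ in case (a) and $k=N^{1/3}$ in case (b).
\end{proof}

These are worst-case bounds: the problem depends on $N$, within a class on which the constant of Theorem~\ref{thm:pareto} is uniform. They also show that the function $\Psi$ in \eqref{eq:rate} has the optimal order for all $0<\delta\le1$ and $\gamma\ge0$. Indeed $r_0=0$, while $r_{m-1}\ge c/k$ by \eqref{eq:gap}. Grid (a) is admissible when $k\ge\delta^{-1/2}$, and grid (b) when $k\ge\max\{\delta^{-1/3},\gamma^{-1/4}\}$. It remains to take the smallest admissible $k$ and to note that $\Psi\le\delta^{1/2}+\min\{\delta^{1/3},\gamma^{1/4}\}$.

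\subsection{Slow schedules need not select a minimizer}

Theorem~\ref{thm:set} asserts convergence to a set. The next result shows that in general this cannot be improved, even for monotone schedules. Its proof uses the fact, familiar from hierarchical minimization \cite{Cabot}, that a non-summable vanishing perturbation favors certain minimizers.

\begin{theorem}\label{thm:noconv}
Let $\alpha>0$, and let $\lambda_n\ge\lambda>0$ satisfy $\lambda_n\to\lambda$ and $\sum_n(\lambda_n-\lambda)=\infty$. There is a problem \eqref{eq:problem} on $\R^2$, with $f$ linear, $\dom g$ compact, $A=0$ and $h=0$, for which the sequence $(u_n)$ started at $0$ does not converge.
\end{theorem}
\begin{proof}
Write $u=(y,z)$ and $\epsilon_n=\lambda_n-\lambda$. The convex sets
\[
\Omega_k=\{(y,z)\in[-1,1]^2:\ y\le4^{-k}(2+(-1)^kz)\},\qquad k\ge1,
\]
decrease with $k$, and $o_k=(3\cdot4^{-k},(-1)^k)$ is the only maximizer of $y$ on $\Omega_k$. For weights with $\kappa_1=1$ and $0<\kappa_{j+1}\le\kappa_j/2$, to be chosen below, put
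\[
\Gamma_k=\ind_{[-1,1]^2}+\sum_{j\le k}\kappa_j\dist(\cdot,\Omega_j),\qquad1\le k\le\infty .
\]
For $f(u)=\lambda y$ and $g(u)=\Gamma_k(u)-y$, algorithm \eqref{eq:alg} becomes $u^k_{n+1}=\prox_{\alpha(\lambda_n\Gamma_k-\epsilon_ny)}(u^k_n)$, with $u_0^k=0$.

Let $k$ be finite. The continuous function $\psi_k(u)=2\dist(u,\Omega_k)+3\cdot4^{-k}-y$ is at least $\dist(u,\Omega_k)$ and vanishes only at $o_k$. We have $\Gamma_k(o_k)=0$, and $\lambda_n\kappa_k\ge2\epsilon_n$ for large $n$. For such $n$ the subgradient inequality of the proximal step gives
\[
\|u^k_{n+1}-o_k\|^2\le\|u^k_n-o_k\|^2-2\alpha\epsilon_n\psi_k(u^k_{n+1}).
\]
Since $\sum_n\epsilon_n=\infty$, it follows that $\liminf_n\psi_k(u_n^k)=0$. By compactness, $o_k$ is a cluster point of $(u^k_n)_n$.

We now choose the weights inductively, starting with $n_0=0$. Given $\kappa_1,\dots,\kappa_k$, pick $n_k>n_{k-1}$ with $\|u^k_{n_k}-o_k\|\le1/4$. Then pick $\kappa_{k+1}\in(0,\kappa_k/2]$ with $2\alpha\kappa_{k+1}\sum_{n<n_k}\lambda_n\le1/4$. The function $\Gamma_\infty$ is $\Gamma_k$ plus a convex $2\kappa_{k+1}$-Lipschitz function. Proximal maps are non-expansive, and adding a convex function with Lipschitz constant $\nu$ moves a proximal point by at most $\nu$. Hence $\|u^\infty_{n_k}-u^k_{n_k}\|\le1/4$. The second coordinate of $u^\infty_{n_k}$ is thus within $1/2$ of $(-1)^k$ for every $k$, and $(u^\infty_n)$ does not converge.
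\end{proof}

\section{Conclusions}

The summability condition of \cite{LR} can be weakened for all problems \eqref{eq:problem}. Under the assumptions of Theorem~\ref{thm:set} it can be dropped altogether, if one asks for convergence to the set of minimizers. The accuracy of the intermediate iterates is governed by the first and second differences of the schedule. On a smooth grid, $2N$ iterations including the warm start solve all $N+1$ problems to accuracy $O(N^{-1/2})$, which is the order of the classical residual bound for a single problem. On an unevenly spaced grid the accuracy can drop to $N^{-1/3}$, even if the grid is monotone.

We have not determined whether the alternatives (i)--(iii) can be removed from Theorem~\ref{thm:set}; they serve only to bound the iterates while the metric oscillates. We have also left open whether faster rates hold for a fixed problem with more structure, such as total variation deblurring.

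\begin{thebibliography}{99}
\bibitem{BC} H.H. Bauschke, P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.
\bibitem{BF} E. van den Berg, M.P. Friedlander, Probing the Pareto frontier for basis pursuit solutions, SIAM J. Sci. Comput. 31 (2008) 890--912.
\bibitem{BCP} M. Bravo, R. Cominetti, M. Pavez-Sign\'e, Rates of convergence for inexact Krasnosel'skii--Mann iterations in Banach spaces, arXiv:1705.09340.
\bibitem{Cabot} A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005) 555--572.
\bibitem{CP} A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vis. 40 (2011) 120--145.
\bibitem{Condat} L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013) 460--479.
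\bibitem{DSB} E. Dall'Anese, A. Simonetto, A. Bernstein, On the convergence of the inexact running Krasnosel'skii--Mann method, arXiv:1904.08469.
\bibitem{DY} D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in: \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, Springer, 2016.
\bibitem{Fest} J.-B. Fest, T. Heikkil\"a, I. Loris, S. Martin, L. Ratti, S. Rebegoldi, G. Sarnighausen, On a fixed-point continuation method for a convex optimization problem, arXiv:2212.12256.
\bibitem{Hale} E.T. Hale, W. Yin, Y. Zhang, Fixed-point continuation for $\ell_1$-minimization: methodology and convergence, SIAM J. Optim. 19 (2008) 1107--1130.
\bibitem{HZ} A. Haraux, E. Zuazua, Decay estimates for some semilinear damped hyperbolic problems, Arch. Ration. Mech. Anal. 100 (1988) 191--206.
\bibitem{KMT} T. Kamijima, N. Marumo, A. Takeda, Accelerated proximal gradient method for non-strongly convex time-varying optimization, arXiv:2610.11425.
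\bibitem{LR} I. Loris, S. Rebegoldi, Convergence analysis of a primal-dual optimization-by-continuation algorithm, J. Comput. Appl. Math., article 116299; arXiv:2311.09123.
\bibitem{MY} J. Mairal, B. Yu, Complexity analysis of the Lasso regularization path, arXiv:1205.0079.
\bibitem{NT} E. Ndiaye, I. Takeuchi, Continuation path with linear convergence rate, arXiv:2112.05104.
\bibitem{RC} J. Rasch, A. Chambolle, Inexact first-order primal-dual algorithms, Comput. Optim. Appl. 76 (2020) 381--430.
\bibitem{Rock} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{Sim} A. Simonetto, Time-varying convex optimization via time-varying averaged operators, arXiv:1704.07338.
\bibitem{Vu} B.C. V\~u, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math. 38 (2013) 667--681.
\bibitem{Zas} A.J. Zaslavski, Maximal monotone operators and the proximal point algorithm in the presence of computational errors, J. Optim. Theory Appl. 150 (2011) 20--32.
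\end{thebibliography}

\end{document}
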